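\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\LL}{\mathbf{\Lambda}}

\begin{document}

\title{A Characterization of the Sets of Admissible Sampling Intervals of Prefilters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sampling interval $\lambda>0$ is admissible for a prefilter function $\varphi\in L^2(\R)$ if the translates $\varphi(\cdot-n\lambda)$, $n\in\Z$, form a Riesz sequence. We determine which non-empty sets occur as the set of all admissible intervals of one function. They are the $F_\sigma$ sets that are closed under multiplication by positive integers and either have measure zero or contain, beyond some threshold, all rational multiples of their elements. For Schwartz functions they are the open sets closed under multiplication by positive integers. For compactly supported functions openness is replaced by the finiteness of a density attached to the non-admissible intervals. If complex values are allowed, this density is the infimum of the possible durations of the prefilter. B-splines and Diophantine numbers serve as examples.
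\end{abstract}

\section{Introduction}
Sampling in shift-invariant spaces usually dilates the generator together with the grid \cite{Unser}, so that stability has to be checked only once. In the generalized sampling theorem of Hammerich \cite{Ham} the prefilter function $\varphi$ stays fixed while the sampling interval $\lambda$ varies. The theorem applies whenever the translates $\varphi(\cdot-n\lambda)$ form a Riesz sequence, and these $\lambda$ make up a set $\LL(\varphi)$. The three examples of \cite{Ham} give three different pictures: a closed half-line for the ideal low-pass filter, all of $\R_+$ for a Gaussian function, and $\R_+\setminus\{\frac12,\frac13,\ldots\}$ for a B-spline. We ask which sets $\LL(\varphi)$ are possible.

Two restrictions are evident: $\LL(\varphi)$ is an $F_\sigma$ set, and it contains the positive integer multiples of its elements. We find that there is exactly one more. If $\LL(\varphi)$ has positive measure, then beyond some threshold it contains all \textit{rational} multiples of its elements. Thus the positive integers occur as a set $\LL(\varphi)$, and so do the positive Diophantine irrationals, but their union does not. We also answer the question for prefilters with decaying spectrum, for Schwartz functions and for time-limited prefilters. In the last case the answer is arithmetic. It includes a formula for the infimum of the durations of the complex-valued prefilters with a prescribed set $\LL(\varphi)$.

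The closest earlier result known to us is due to Casazza, Christensen and Kalton \cite[Theorem 2.3]{CCK}. They compare two steps and show that the frame sequence property passes from one to the other, for all generators, only if the second is an integer multiple of the first. Progressions of integers in exponential Riesz sequences are studied in \cite{LO}, \cite{Londner}. The support of a function whose Fourier transform vanishes at the non-zero points of finitely many lattices is estimated in \cite{KW}, \cite{KP}. There the number of zeros is the decisive quantity, and densities of sets of multiples already appear in \cite[Section 2.3]{KP}. In our problem infinitely many, and in general uncountably many, steps have to be made unstable while every other step remains stable. Borrowed techniques are credited where they are used.

Section 2 contains the definitions and the evident restrictions, and Section 3 the additional one. In Section 4 we build a set that contains a progression of every step and no unintended progression. It is used in Section 5 to construct prefilters. Section 6 deals with time-limited prefilters. The characterization theorem follows in Section 7, together with examples.

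As in \cite{Ham}, $\hat f(\xi)=(2\pi)^{-1/2}\int e^{-ix\xi}f(x)\,dx$. We write $\N$, $\Q_+$, $\R_+$ for the positive integers, rationals and reals, $|X|$ for Lebesgue measure and $\chi_X$ for an indicator function. Sums and products of sets are taken elementwise, and $X$ is symmetric if $X=-X$. A \textit{progression of step} $a>0$ is a set $\xi+a\Z$, and a \textit{five-term progression} consists of five consecutive points of such a set. The density of $X$ is $\lim_{R\to\infty}\#(X\cap[-R,R])/(2R)$.

\section{Admissible Sampling Intervals}
The prefilter of \cite{Ham} maps $f\in L^2(\R)$ to the signal $x\mapsto\langle f,\varphi(\cdot-x)\rangle$. Besides $\varphi\in L^2(\R)$, a moment condition
\begin{equation}
 M_w(\varphi)=\int_{-\infty}^\infty w(|\xi|)|\hat\varphi(\xi)|^2\,d\xi<\infty \label{mom}
\end{equation}
is imposed there. We fix an arbitrary increasing weight $w:\R_+\to\R_+$. Our necessary conditions will not use (\ref{mom}), and the prefilters of Section 5 will satisfy it.

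\begin{definition}
For $\varphi\in L^2(\R)$, the set $\LL(\varphi)$ of admissible sampling intervals consists of all $\lambda>0$ for which there are $A,A'>0$ such that
\begin{equation}
 A\sum|c_n|^2\le\Big\|\sum c_n\varphi(\cdot-n\lambda)\Big\|^2\le A'\sum|c_n|^2 \label{riesz}
\end{equation}
for all finitely supported sequences $(c_n)_{n\in\Z}$.
\end{definition}
For a Borel function $0\le F\in L^1(\R)$ and $a>0$ put
\[
 \Pi_aF(\xi)=\sum_{n\in\Z}F(\xi+na).
\]
With $F=|\hat\varphi|^2$ and $a=2\pi/\lambda$, Ineq.~(\ref{riesz}) is equivalent to $A\le a\,\Pi_aF\le A'$ a.e.\ \cite[Theorem 2.2]{CCK}. We therefore introduce
\[
 L(F)=\{a>0;\ \mathrm{ess\,inf}\,\Pi_aF>0\},\qquad
 U(F)=\{a>0;\ \mathrm{ess\,sup}\,\Pi_aF<\infty\}
\]
and $S(F)=L(F)\cap U(F)$. Then $\LL(\varphi)=\{2\pi/a;\,a\in S(F)\}$. A set $S\subseteq\R_+$ is called \textit{divisible} if $a/n\in S$ for all $a\in S$ and $n\in\N$.

\begin{definition}
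The function $\varphi$ has decaying spectrum if $F=|\hat\varphi|^2$ satisfies $\sum_{k\in\Z}\mathrm{ess\,sup}_{[k,k+1]}F<\infty$. It has continuous decaying spectrum if, in addition, $F$ is continuous.
\end{definition}
Schwartz functions have continuous decaying spectrum. So do compactly supported $\varphi\in L^2(\R)$, because then $\hat\varphi,\hat\varphi'\in L^2(\R)$ and $\sup_{[k,k+1]}F\le\int_k^{k+1}(F+|F'|)$. The criterion in part (c) below is standard, cf.\ \cite{JM}.

\begin{proposition}\label{basic}
Let $\varphi\in L^2(\R)$ and $F=|\hat\varphi|^2$.

(a) $S(F)$ is divisible. It is a countable union of compact sets on each of which $\mathrm{ess\,inf}\,\Pi_aF$ has a positive lower bound.

(b) $\Q_+U(F)=U(F)$. If $\varphi$ has decaying spectrum, then $U(F)=\R_+$.

(c) If $\varphi$ has continuous decaying spectrum, then $S(F)$ is open, and $a\notin S(F)$ if and only if $F$ vanishes on some progression of step $a$.
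\end{proposition}
\textit{Proof.} A subfamily of a Riesz sequence is a Riesz sequence. Translation is continuous in $L^2(\R)$, so the $\lambda\in[1/k,k]$ satisfying (\ref{riesz}) with $A=1/k$, $A'=k$ form a compact set. This gives (a). The first claim of (b) follows from $\Pi_{ma}F\le\Pi_aF$ and $\Pi_{a/m}F(\xi)=\sum_{r=0}^{m-1}\Pi_aF(\xi+ra/m)$, and the second is clear. In case (c) the series $\Pi_aF(\xi)$ converges locally uniformly in $(\xi,a)$. Hence $\min_\xi\Pi_aF(\xi)$ is attained and depends continuously on $a$. Proposition \ref{basic} is proved.

\section{A Dichotomy}
\begin{theorem}\label{dich}
Let $\varphi\in L^2(\R)$ and $F=|\hat\varphi|^2$. If $|S(F)|>0$, then $F$ has a positive essential infimum on some interval. If $\delta>0$ is the length of that interval, then $(0,\delta]\subseteq L(F)$ and
\begin{equation}
 \Q_+S(F)\cap(0,\delta]\subseteq S(F). \label{sat}
\end{equation}
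\end{theorem}
\textit{Proof.} By Proposition \ref{basic}(a) there are $A>0$ and a compact set $C\subseteq[\alpha,\beta]\subset\R_+$ with $|C|>0$ such that $\Pi_aF\ge A$ a.e.\ for every $a\in C$. Assume that $F$ has essential infimum $0$ on every interval. We claim that for every finite $J\subset\Z$
\begin{equation}
 \sum_{n\notin J}F(\xi+na)\ge A\quad\mbox{for a.e. }(\xi,a)\in\R\times C. \label{drop}
\end{equation}
This is a contradiction, because the series $\Pi_aF(\xi)$ converges a.e.\ and so its tails tend to $0$.

For $J=\emptyset$, (\ref{drop}) follows from Fubini's theorem. Let it hold for $J$, and let $m\notin J$. The substitution $\eta=\xi+ma$ gives
\begin{equation}
 F(\eta)+H(\eta,a)\ge A\ \mbox{ a.e.},\qquad
 H(\eta,a)=\sum_{n\notin J\cup\{m\}}F(\eta+(n-m)a). \label{FH}
\end{equation}
We check that $\eta\mapsto H(\eta,\cdot)$ is continuous from $\R$ to $L^1[\alpha,\beta]$. Each term has this property, since $n\ne m$. For $|\eta|\le R$ and $k\ne0$ with $|k|\ge2R/\alpha$ we have
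\[
 \int_\alpha^\beta F(\eta+ka)\,da\le\frac1{|k|}\int_{|k|\alpha/2\le|x|\le2|k|\beta}F(x)\,dx .
\]
For fixed $x\neq0$, the sum of $1/|k|$ over $|x|/(2\beta)\le|k|\le2|x|/\alpha$ is at most $8\beta/\alpha$. The right-hand sides are therefore summable, and the series for $H$ converges in $L^1[\alpha,\beta]$ uniformly for $|\eta|\le R$.

It follows that
\[
 g(\eta)=\int_C\max\{A-H(\eta,a),0\}\,da
\]
is continuous. By (\ref{FH}), $g\le|C|\,F$ a.e. If $g$ were positive at one point, $F$ would have a positive essential infimum near that point. Hence $g=0$, which is (\ref{drop}) for $J\cup\{m\}$. The claim follows by induction.

So an interval as stated exists. Every progression of step $a\le\delta$ meets its closure, whence $(0,\delta]\subseteq L(F)$. Since $\Q_+S(F)\subseteq U(F)$ by Proposition \ref{basic}(b), we obtain (\ref{sat}), and Theorem \ref{dich} is proved.

\section{Independent Progressions}
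To remove a step $a$ from $L(F)$ we shall make $F$ small near one progression of step $a$. These progressions must be placed so that their union creates no others. Sets containing progressions of all steps are arithmetic relatives of Kakeya sets \cite{GR}. The next proof combines K\"orner's category approach to Kakeya sets \cite{Koerner} with the category construction of independent sets, cf.\ \cite{Myc}.

\begin{lemma}\label{kak}
Let $N\subset\R$ be a symmetric countable union of compact null sets with $0\in N$. There is a relatively closed subset $K$ of $\{(\xi,a);\,a>0,\ a/3\le\xi\le2a/3\}$ with the following properties.

(i) For every $a>0$ there is $\xi$ with $(\xi,a)\in K$.

(ii) If $(\xi_i,a_i)$, $1\le i\le r$, are distinct points of $K$ and $q_i\in\Q$, then the numbers $\xi_i+q_ia_i$ are linearly independent over $\Q$.

(iii) $\{\xi+na;\,(\xi,a)\in K,\,n\in\Z\}+N$ is a null set.
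\end{lemma}
\textit{Proof.} We use the coordinates $\theta=\xi/a$ and $a$, and put $h_q(\theta,a)=(\theta+q)a$. Give $\Sigma=[\frac13,\frac23]\times[0,\infty]$ a metric that induces its compact product topology. The compact subsets of $\Sigma$ that project onto $[0,\infty]$ form a complete space $\mathcal K$ in the Hausdorff metric. A \textit{box} is a compact rectangle in $[\frac13,\frac23]\times\R_+$ with rational corners and sides parallel to the axes.

Fix pairwise disjoint boxes $R_1,\ldots,R_r$ and rationals $q_1,\ldots,q_r$. Choose pairwise disjoint dense sets $D_1,\ldots,D_r\subset\R$ whose union is linearly independent over $\Q$. We claim that the $K'\in\mathcal K$ for which
\begin{equation}
 h_{q_i}(K'\cap R_i)\mbox{ is a finite subset of }D_i,\quad 1\le i\le r, \label{fin}
\end{equation}
are dense in $\mathcal K$.

Given $K\in\mathcal K$, cut $\Sigma$ into closed rectangular cells of small diameter. We may assume that no cell meets two of the boxes, and that cells touching $a=0$ or $a=\infty$ meet none. Discard the cells that miss $K$. Of the others, keep those that meet no box. Replace each remaining cell, say one meeting $R_i$, by its intersection with finitely many curves $\theta=v/a-q_i$, $v\in D_i$, chosen so that its projection to the $a$-axis is unchanged. Such a choice exists by compactness: at each height $a$ of the cell one of these curves passes strictly between the sides of the cell, and it does so at nearby heights as well. The resulting set $K'$ is close to $K$ and satisfies (\ref{fin}).

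For non-zero integers $c_1,\ldots,c_r$ consider the condition
\[
 0\notin c_1h_{q_1}(K\cap R_1)+\cdots+c_rh_{q_r}(K\cap R_r).
\]
For a box $R$, $n\in\Z$, $m\in\N$ and one of the compact null sets $N'$ making up $N$, consider the condition $|h_n(K\cap R)+N'|<1/m$. By the claim, each of these conditions holds on a dense subset of $\mathcal K$. Each is also open, since $K'\cap R$ lies in any prescribed open set containing $K\cap R$ once $K'$ is close to $K$. By Baire's theorem some $K$ satisfies all of these countably many conditions. Its part with $0<a<\infty$ has properties (i)--(iii), which proves Lemma \ref{kak}.

\medskip
We fix such a set $K$, taking $N=\{0\}$ unless stated otherwise. The sets $\xi+a\Z$ and $-(\xi+a\Z)$ with $(\xi,a)\in K$ are called \textit{basic progressions}. For $X\subseteq\R_+$ let $Z(X)$ be the union of all basic progressions with step in $X$. This is a symmetric null set.

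\begin{lemma}\label{five}
(a) The basic progressions are pairwise disjoint, and $Z(\R_+)\cap2Z(\R_+)=\emptyset$.

(b) If $X\subset\R_+$ is closed in $\R$, then $Z(X)$ is closed.

(c) Five distinct points of $Z(\R_+)$ that lie in one progression lie in one basic progression.
\end{lemma}
\textit{Proof.} By (ii) for one and for two points, the sets
\begin{equation}
 s(\xi+a\Q),\qquad s\in\Q\setminus\{0\},\ (\xi,a)\in K, \label{lines}
\end{equation}
are pairwise disjoint. This gives (a). In (b), the inequalities $|\xi+na|\ge a/3$ and $a\ge\min X$ show that a bounded sequence in $Z(X)$ involves a compact part of $K$ and finitely many $n$. Its limit points therefore lie in $Z(X)$.

In (c), let $c$ be the step of the progression. The five points span a rational vector space of dimension at most $2$. By (ii) they come from at most two points of $K$, hence from at most four basic progressions. Two of them thus lie in the same basic progression $s(\xi+a\Z)$, $s=\pm1$. Then $c\in a\Q$, so all five lie in $s(\xi+a\Q)$. This set meets no other basic progression, because the sets (\ref{lines}) are disjoint. Lemma \ref{five} is proved.

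\medskip
Null sets do not affect the Riesz bounds, so we have to pass to neighbourhoods.

\begin{lemma}\label{thick}
Let $C\subset\R_+$ be compact and $X\subseteq[\delta,\infty)$, where $\delta>0$.

(a) If $\N X\cap C=\emptyset$, then some symmetric open set $V\supseteq Z(X)$ contains no five-term progression with step in $C$.

(b) If $\Q_+X\cap C=\emptyset$ and $R>0$, then there is a symmetric open set $V\supseteq Z(X)$ such that $V\cap[-R,R]$ contains at most four points of any progression with step in $C$.
\end{lemma}
\textit{Proof.} Let $\mathcal T\subset\R^5$ be the set of increasing $5$-tuples that are to be excluded. In both cases $\mathcal T$ is closed and $x_5-x_1$ is bounded on it. We may assume $\mathcal T\ne\emptyset$. With the closed set $Z=Z([\delta,\infty))$ put
\[
 \rho(z)=\inf_{x\in\mathcal T}\max\Big\{\min_i|x_i-z|,\ \max_i\mathrm{dist}(x_i,Z)\Big\},\qquad z\in Z(X).
\]
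If $\rho(z)=0$, then by compactness $z$ is a coordinate of some $x\in\mathcal T\cap Z^5$. By Lemma \ref{five}, all $x_i$ lie in the basic progression through $z$, whose step $a$ belongs to $X$. Then $C$ meets $\N a$ in case (a) and $\Q_+a$ in case (b), contrary to assumption. So $\rho>0$.

Let $V_0$ be the union of the intervals $(z-\rho(z),z+\rho(z))$, $z\in Z(X)$. Suppose that $x\in\mathcal T\cap V_0^5$. Choose $z_i\in Z(X)$ with $|x_i-z_i|<\rho(z_i)$, and let $z$ be the $z_i$ with the largest value of $\rho$. For this $x$ the maximum in the definition of $\rho(z)$ is less than $\rho(z)$, which is impossible. The set $V=V_0\cap(-V_0)$ therefore proves Lemma \ref{thick}.

\section{Construction of Prefilters}
Put $E(\xi)=e^{-\xi^2}/(1+w(1+|\xi|))$. This function has a positive lower bound on every bounded set. If $F$ is even and $0\le F\le E$, then $\hat\varphi=\sqrt F$ defines a real even function $\varphi$ with decaying spectrum that satisfies (\ref{mom}). Note also that the complement $X=\R_+\setminus S$ of a divisible set satisfies $\N X=X$.

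\begin{proposition}\label{smooth}
If $S\subseteq\R_+$ is non-empty, open and divisible, then there is an even Schwartz function $\psi\ge0$ with $\psi^2\le E$ and $S(\psi^2)=S$.
\end{proposition}
\textit{Proof.} $S$ contains an open interval $I$ and all $I/n$, hence some interval $(0,\delta)$. So $X=\R_+\setminus S$ is closed in $\R$, and $Z(X)$ is closed. Choose even functions $0\le\psi_j\in C_c^\infty(\R)$ with $\bigcup_j\{\psi_j>0\}=\R\setminus Z(X)$. For sufficiently small $\epsilon_j>0$ the sum $\psi=\sum\epsilon_j\psi_j$ is a Schwartz function with $\psi^2\le E$. Its zero set is $Z(X)$. By Lemmas \ref{kak}(i) and \ref{five}(c), the steps of the progressions contained in $Z(X)$ form the set $\N X=X$. Now Proposition \ref{basic}(c) completes the proof.

\begin{proposition}\label{lower}
Let $S\subseteq\R_+$ be a divisible $F_\sigma$ set containing an interval $(0,\delta]$. There is an even $F$ with $0\le F\le E$ and $L(F)=S$ such that
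\begin{equation}
 \lim_{\eta\to\xi}\Pi_aF(\eta)=0 \label{vanish}
\end{equation}
for all $(\xi,a)\in K$ with $a\notin S$.
\end{proposition}
\textit{Proof.} Write $S=\bigcup_{j\ge1}C_j$ with compact sets $C_j$. Apply Lemma \ref{thick}(a) to $X=\R_+\setminus S$ and $C_j$ to obtain $V_j$, and put
\begin{equation}
 F=E\sum_{j\ge1}2^{-j}(1-\chi_{V_j}). \label{Fdef}
\end{equation}
If $a\in C_j$ and $\eta\in[0,a]$, then one of the points $\eta,\eta+a,\ldots,\eta+4a$ lies outside $V_j$. Hence
\begin{equation}
 \Pi_aF\ge2^{-j}\inf_{[0,5a]}E>0. \label{low}
\end{equation}
If $(\xi,a)\in K$ and $a\notin S$, then each point $\xi+na$ lies in all the open sets $V_j$, so $F$ has limit $0$ there. Dominated convergence gives (\ref{vanish}), and hence $a\notin L(F)$. This proves Proposition \ref{lower}.

\begin{proposition}\label{upper}
Let $G\subseteq\R_+$ be an $F_\sigma$ set with $\Q_+G=G$, and let $\delta>0$. There is an even $F\ge0$ with $\int(1+w(|\xi|))F(\xi)\,d\xi<\infty$ and $U(F)=G$ such that (\ref{vanish}) holds for all $(\xi,a)\in K$ with $a\in G\cap[\delta,\infty)$.
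\end{proposition}
\textit{Proof.} Write $G$ as an increasing union of compact sets $G_j$. Apply Lemma \ref{thick}(b) to $X_j=[1/j,j]\setminus G$, $C=G_j/2$ and $R=8^j$ to obtain $V_j$. By Lemma \ref{five}, the compact null set $2\big(Z([1/j,j])\cap[-8^j,8^j]\big)$ is disjoint from the closed set $Z([\delta,\infty))$. It therefore has a bounded symmetric open neighbourhood $O_j$ with
\[
 \overline{O_j}\cap Z([\delta,\infty))=\emptyset,\qquad\int_{O_j}(1+w(|\xi|))\,d\xi\le1.
\]
Put $W_j=O_j\cap2\big(V_j\cap(-8^j,8^j)\big)$ and $F=\sum_{j\ge1}2^{-j}\chi_{W_j}$. The integrability condition is clear.

Let $a\notin G$. For large $j$ we have $a/2\in X_j$, so $2Z(X_j)$ contains a progression of step $a$, and $W_j$ contains at least $4^j$ of its points. As $W_j$ is open, $\Pi_aF\ge2^j$ on some interval. Hence $a\notin U(F)$.

Let $a\in G_J$. Then $\Pi_a\chi_{W_j}\le4$ for $j\ge J$, and the finitely many other $W_j$ are bounded. Hence $a\in U(F)$. If moreover $a\ge\delta$ and $(\xi,a)\in K$, then $\xi+a\Z$ has positive distance from each $W_j$. So $\limsup_{\eta\to\xi}\Pi_aF(\eta)\le4\sum_{j\ge J}2^{-j}$. Letting $J\to\infty$ finishes the proof of Proposition \ref{upper}.

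\medskip
If $S(F)$ is to be a null set and $F\le E$, then $F$ must have essential infimum $0$ on every interval. Open sets $V_j$ are of no use here, and we replace them by generic measurable sets.

\begin{proposition}\label{null}
Let $S\subset\R_+$ be a divisible $F_\sigma$ set with $|S|=0$. There is an even $F$ with $0\le F\le E$ and $L(F)=S$.
\end{proposition}
\textit{Proof.} Write $S$ as an increasing union of compact sets $C_j$, and take $K$ from Lemma \ref{kak} with $N=S\cup(-S)\cup\{0\}$. Let $\mathcal Y$ be the space of sequences $Y=(Y_j)_{j\ge1}$ of symmetric Borel sets, taken modulo null sets, such that
\begin{equation}
 \Big|\bigcap_{i=0}^4(Y_j-ic)\Big|=0\qquad\mbox{for all $j$ and all }c\in C_j. \label{free}
\end{equation}
We use the metric $\sum_j2^{-j}\int|\chi_{Y_j}-\chi_{Y_j'}|e^{-\xi^2}d\xi$. Condition (\ref{free}) is preserved under local convergence in measure, so $\mathcal Y$ is complete. It contains the sequence of empty sets.

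For $J\in\N$ put
\[
 M_J(Y,a)=[0,a]\cap\bigcap_{j\le J}\ \bigcap_{|n|\le J}(Y_j-na).
\]
Let $I\subset\R_+$ be a compact interval with rational endpoints and $\N I\cap C_J=\emptyset$. Let $\mathcal O_{J,I}$ be the set of $Y\in\mathcal Y$ such that $|M_J(Y,a)|>0$ for all $a\in I$. It is open, because $|M_J(Y,a)|$ is jointly continuous in $(Y,a)$.

We show that $\mathcal O_{J,I}$ is dense. Let $O$ be the open $\epsilon$-neighbourhood of the compact set $Z(I)\cap[-R,R]$, where $R=(J+1)\max I$, and let
\[
 O^+=O\cup(O+C_J)\cup(O-C_J).
\]
By Lemma \ref{kak}(iii), $O^+$ is the $\epsilon$-neighbourhood of a compact null set, so $|O^+|\to0$ as $\epsilon\to0$. By Lemma \ref{thick}(a), for small $\epsilon$ the set $O$ contains no five-term progression with step in $C_J$. Given $Y\in\mathcal Y$, put
\[
 Y_j'=O\cup(Y_j\setminus O^+)\quad(j\le J),\qquad Y_j'=Y_j\quad(j>J).
\]
Consider a five-term progression in $Y_j'$, $j\le J$, with step in $C_j$. If one of its points lies in $O$, then the adjacent points lie in $O^+\cap Y_j'=O$. All five would then lie in $O$, which is excluded. So the progression lies in $Y_j$, and $Y'$ satisfies (\ref{free}). For $(\xi,a)\in K$ with $a\in I$, the set $M_J(Y',a)$ contains a neighbourhood of $\xi$. Hence $Y'\in\mathcal O_{J,I}$, and $Y'\to Y$ as $\epsilon\to0$.

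By Baire's theorem some $Y$ lies in all sets $\mathcal O_{J,I}$. Define $F$ by (\ref{Fdef}) with $Y_j$ in place of $V_j$. For $a\in C_j$, (\ref{free}) gives (\ref{low}) a.e. Now let $a\notin S$ and $J\in\N$. The set $\bigcup_nC_J/n$ is closed in $\R_+$ and contained in $S$, so $a$ lies in one of the intervals $I$ allowed for $J$. Thus $|M_J(Y,a)|>0$, and on $M_J(Y,a)$ we have
\[
 \Pi_aF\le2^{-J}\sup\Pi_aE+\sum_{|n|>J}\ \sup_{\eta\in[0,a]}E(\eta+na).
\]
The right-hand side tends to $0$ as $J\to\infty$. So $a\notin L(F)$, and Proposition \ref{null} is proved.

\section{Time-Limited Prefilters}
We say that $\varphi$ has \textit{duration at most} $T$ if it vanishes outside an interval of length $T$. In this section we work with the entire function
\[
 f(t)=\int_{-\infty}^\infty\varphi(x)e^{-2\pi ixt}\,dx
\]
and the divisible set $B(\varphi)=\R_+\setminus\LL(\varphi)$. By Proposition \ref{basic}(c), $b\in B(\varphi)$ if and only if $f$ vanishes on a progression of step $1/b$. For finite $B'\subset\R_+$ let $d(B')$ be the density of $\bigcup_{b\in B'}b^{-1}\Z$. For arbitrary $B\subseteq\R_+$ put
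\begin{equation}
 D(B)=\sup\{d(B');\ B'\subseteq B\mbox{ finite}\}\in[0,\infty]. \label{D}
\end{equation}
The sets $\gamma\Q_+$, $\gamma>0$, will be called \textit{classes}. Progressions with steps in different classes have at most one common point, so their densities add.

\begin{theorem}\label{time}
(a) If $0\ne\varphi\in L^2(\R)$ has duration at most $T$, then $D(B(\varphi))\le T$.

(b) If $B\subset\R_+$ is divisible and $D(B)<T<\infty$, then $B=B(\varphi)$ for some complex-valued $\varphi\in C_c^\infty(\R)$ of duration at most $T$.
\end{theorem}
Part (a) rests on a theorem of Rogers \cite[Chapter V, \S3]{HR}: for $m_1,\ldots,m_r\in\N$ and $t_1,\ldots,t_r\in\Z$, the density of $\bigcup_i(t_i+m_i\Z)$ is at least that of $\bigcup_im_i\Z$.

For (b), the progressions have to overlap as much as possible, in contrast to Section 4. Infinitely many of them may then cover a progression of an unwanted step, and this has to be repaired at small cost. We need four lemmas. In the first three, $B$ is divisible and $D=D(B)<\infty$.

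\begin{lemma}\label{count}
$B$ is countable. If $\lambda>0$ and each $b\in B\cap\lambda\Q_+$ is written as $b=\lambda q_b/p_b$ with coprime $p_b,q_b\in\N$, then $\sum_{b\in B\cap\lambda\Q_+}b/p_b<\infty$.
\end{lemma}
\textit{Proof.} Take $n$ elements of $B\cap[\beta,2\beta)$, and let $\nu(z)$ be the number of those elements $b$ with $z\in b^{-1}\Z$. The sum of $\nu$ per unit length is at least $n\beta$. If $b'=bq/p$ in lowest terms, then $b^{-1}\Z\cap b'^{-1}\Z$ has density $b/p$. For given $b$ and $p$ there are fewer than $2p$ such $b'$. Separating $p\le\sqrt n$ from $p>\sqrt n$, we see that these densities have sum at most $3b\sqrt n$ for fixed $b$. So the sum of $\nu^2$ per unit length is at most $6\beta n^{3/2}$. The Cauchy--Schwarz inequality gives $(n\beta)^2\le6D\beta n^{3/2}$, that is, $n\le(6D/\beta)^2$.

Since also $B\subseteq(0,D]$, the set $B$ is countable and $\sum_Bb^{5/2}<\infty$. If $q_b\ge p_b^{1/3}$, then $b/p_b\le\lambda^{-3/2}b^{5/2}$. The other terms contribute at most $\lambda\sum_p\sum_{q<p^{1/3}}q/p^2\le\lambda\sum_pp^{-4/3}$. This proves Lemma \ref{count}.

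\medskip
For a class $\Gamma$ consider the families $(P_b)_{b\in\Gamma}$, where $P_b$ is a progression of step $1/b$ and $P_{b/n}\subseteq P_b$ for all $n\in\N$. They form a closed subgroup of the compact group $\prod_{b\in\Gamma}\R/b^{-1}\Z$. For each class meeting $B$ we draw such a family according to Haar measure, independently for different classes, and put
\[
 P=\bigcup_{b\in B}P_b .
\]
The joint law is invariant under a common translation of all $P_b$. Finitely many $P_b$ from one class have a common point. Hence $\bigcup_{b\in B'}P_b$ has density $d(B')\le D$ for every finite $B'\subseteq B$.

The next lemma is an averaged form of the familiar double counting behind density theorems, cf.\ \cite{RS}.

\begin{lemma}\label{incomplete}
Let $T'>D$. With positive probability, the functions $e_z(x)=e^{2\pi izx}$, $z\in P$, are not complete in $L^2[-T'/2,T'/2]$.
\end{lemma}
\textit{Proof.} Let $B'\subseteq B$ be finite and $P'=\bigcup_{b\in B'}P_b$. The operator $\boldsymbol S=\sum_{z\in P'}\langle\cdot,e_z\rangle e_z$ is bounded and positive. For $\epsilon>0$ and $z\in P'$ put
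\[
 u_z=(\boldsymbol S+\epsilon)^{-1}e_z,\qquad m(z,t)=\langle u_z,e_t\rangle\langle e_t,e_z\rangle .
\]
Then $\sum_zm(z,t)=\langle(\boldsymbol S+\epsilon)^{-1}\boldsymbol Se_t,e_t\rangle$. By Plancherel's theorem, $\int|m(z,t)|\,dt\le T'/\epsilon$ and $\int m(z,t)\,dt=\langle u_z,e_z\rangle$. The last number lies in $[0,1]$, because
\[
 \langle u_z,e_z\rangle=\langle u_z,(\boldsymbol S+\epsilon)u_z\rangle\ge|\langle u_z,e_z\rangle|^2 .
\]
The value $m(z,t)$ does not change if $P'$, $z$ and $t$ are translated together. We split the sum over $z$ into the intervals $[k,k+1)$ and translate each part by $-k$. Invariance of the law gives
\begin{align*}
 \Ex\langle(\boldsymbol S+\epsilon)^{-1}\boldsymbol Se_0,e_0\rangle
 &=\Ex\int_0^1\sum_{z\in P'}m(z,t)\,dt
 =\Ex\sum_{z\in P'\cap[0,1)}\int_{-\infty}^\infty m(z,t)\,dt\\
 &\le\Ex\,\#(P'\cap[0,1))=d(B')\le D.
\end{align*}
Let $\epsilon\to0$, and then let $B'$ increase to $B$. By monotone convergence, the orthogonal projection $\boldsymbol Q$ onto the closed span of $\{e_z;\,z\in P\}$ satisfies $\Ex\|\boldsymbol Qe_0\|^2\le D<T'=\|e_0\|^2$. Lemma \ref{incomplete} follows.

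\medskip
Deleting a point $z$ from $P$ destroys the progressions $P_b$ through $z$. The cost of restoring them elsewhere will be
\[
 \kappa(z)=\sum_{b\in B,\ z\in P_b}b\ \in[0,\infty].
\]

\begin{lemma}\label{cheap}
Almost surely, $\inf_{z\in Q}\kappa(z)=0$ for every progression $Q\subseteq P$ of step $1/\lambda$ with $\lambda\notin B$.
\end{lemma}
\textit{Proof.} In each class $\Gamma$ meeting $B$ fix $\gamma$, and let $\tau_\Gamma$ be the least non-negative point of $P_\gamma$. Then $P_b\subset\tau_\Gamma+\gamma^{-1}\Q$ for $b\in\Gamma$. The $\tau_\Gamma$ are independent and have continuous distributions. So almost surely they are linearly independent over $\Q$ modulo the countable rational span of $\{1/b;\,b\in B\}$. An arithmetic sequence with values in an affinely independent set is constant. Hence a progression $Q\subseteq P$ of step $1/\lambda$ meets only the $P_b$ of one class $\Gamma$. It follows that $\lambda\in\Gamma$ and $Q=P_\lambda+r/\lambda$ with $r\in\Q$.

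There are countably many pairs $(\lambda,r)$, so we may fix one with $\lambda\notin B$. After a change of scale, $\lambda=1$. Write $r=u/v$ in lowest terms. For $M\in\N$ the Chinese remainder theorem provides $k\in\Z$ such that $vk+u$ is coprime to $M!$. Let $\alpha$ be the least non-negative point of $P_{1/M!}$, and put $z_M=\alpha+k+r\in Q$.

Let $b=q/p\in B$ be in lowest terms. Then $p\ge2$, because $B$ is divisible and $1\notin B$. Choose $\alpha_p\in P_{1/p}\subseteq P_b\cap P_1$ and put $n_p=\alpha-\alpha_p\in\Z$. If $z_M\in P_b$, then $n_p+k+u/v\in(p/q)\Z$, and therefore
\begin{equation}
 vn_p+vk+u\equiv0\pmod p. \label{cong}
\end{equation}
If a prime $\ell\le M$ divides $p$, then $\alpha,\alpha_p\in P_{1/\ell}$. So $\ell$ divides $n_p$, and (\ref{cong}) is impossible. Otherwise $p>M$ and $p$ is coprime to $M!$. Translation of the whole family by $M!$ preserves the law, fixes $\alpha$ and changes $n_p$ by $-M!$ modulo $p$. So $n_p$ is uniformly distributed modulo $p$. Since $u$ and $v$ are coprime, at most one residue $n_p$ solves (\ref{cong}). Consequently
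\[
 \Ex\inf_Q\kappa\le\Ex\,\kappa(z_M)\le\sum_{b\in B\cap\Q_+,\ p_b>M}\frac b{p_b}.
\]
By Lemma \ref{count} this tends to $0$ as $M\to\infty$, which proves Lemma \ref{cheap}.

\medskip
Let $\mathcal D_T$ be the Fr\'echet space of the transforms $f$ of smooth functions supported in $[-T/2,T/2]$. By the Paley--Wiener theorem, these are the entire functions with $|f(t)|\le C_n(1+|t|)^{-n}e^{\pi T|\mathrm{Im}\,t|}$ for all $n$.

\begin{lemma}\label{exact}
If $0\ne f\in\mathcal D_T$ vanishes on $X\subset\R$, then $X$ is exactly the set of real zeros of some $f^*\in\mathcal D_T$.
\end{lemma}
\textit{Proof.} Let $y_k$ be the real zeros of $f$ outside $X$, with multiplicities $m_k$. Each function $f(t)/(t-y_k)^{m_k}$ lies in $\mathcal D_T$. For sufficiently small $\epsilon_k>0$ the series $f_1(t)=\sum_k\epsilon_kf(t)/(t-y_k)^{m_k}$ converges in $\mathcal D_T$. Its sum vanishes on $X$ and at no $y_k$. The values of $-f_1/f$ on $\{t\in\R;\,f(t)\ne0\}$ form a subset of $\mathbb C$ of planar measure zero. For $s$ outside this set, $f^*=f_1+sf$ has the property stated in Lemma \ref{exact}.

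\medskip
\noindent\textit{Proof of Theorem \ref{time}.} (a) We may assume that $\varphi$ is supported in $[-T/2,T/2]$, so that $|f(t)|\le Ce^{\pi T|\mathrm{Im}\,t|}$. Let $B'\subseteq B(\varphi)$ be finite. For each $b\in B'$ choose a progression of zeros of step $1/b$. Within one class we can rescale these to $t_i+m_i\Z$ with $m_i\in\N$ and $t_i\in\R$. The map $t\mapsto\lfloor t\rfloor$ does not increase density and carries their union onto $\bigcup_i(\lfloor t_i\rfloor+m_i\Z)$. We apply Rogers' theorem and sum over the classes. The chosen zeros thus have density at least $d(B')$, and the number $n(r)$ of zeros in $|t|\le r$ is at least $(2d(B')+o(1))r$. Jensen's formula gives $\int_1^Rn(r)r^{-1}dr\le2TR+O(1)$. Hence $d(B')\le T$.

(b) Let $D<T'<T''<T$. Fix an outcome for which the conclusions of Lemmas \ref{incomplete} and \ref{cheap} both hold. Some non-zero function in $L^2[-T'/2,T'/2]$ is orthogonal to all $e_z$, $z\in P$. Convolving it with a smooth bump of small support, we obtain a function $0\ne f\in\mathcal D_{T''}$ that vanishes on $P$.

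The countable set $P$ contains at most countably many progressions. Let $Q_1,Q_2,\ldots$ be those of a step $1/\lambda$ with $\lambda\notin B$. Choose $z_k\in Q_k$ with $\kappa(z_k)<2^{-k}(T-T'')$. Let $B_0$ be the set of $b\in B$ for which $P_b$ contains some $z_k$. Then $\sum_{b\in B_0}b\le T-T''$. Choose numbers $s_b\in[0,1]$, $b\in B_0$, that are linearly independent over $\Q$ modulo the rational span $W$ of $P$. The product
\[
 h(t)=\prod_{b\in B_0}\cos\big(\pi b(t-s_b)\big)
\]
is a non-zero entire function with $|h(t)|\le e^{\pi(T-T'')|\mathrm{Im}\,t|}$. It vanishes on the progressions $P_b^*=s_b+(2b)^{-1}+b^{-1}\Z$. So $fh\in\mathcal D_T$, and by Lemma \ref{exact} some $f^*\in\mathcal D_T$ has the real zero set
\[
 X=\big(P\setminus\{z_1,z_2,\ldots\}\big)\cup\bigcup_{b\in B_0}P_b^* .
\]
For each $b\in B$ the set $X$ contains $P_b$ or $P_b^*$. Conversely, let $Q\subseteq X$ be a progression of step $1/\lambda$. Modulo $W$ it takes values in the affinely independent set $\{0\}\cup\{s_b;\,b\in B_0\}$, so it is constant modulo $W$. There are two possibilities. If $Q\subseteq P_b^*$ for some $b$, then $\lambda=b/n\in B$ for some $n\in\N$. Otherwise $Q\subseteq P\setminus\{z_1,z_2,\ldots\}$. Then $Q$ is none of the $Q_k$, and again $\lambda\in B$. The function $\varphi$ with transform $f^*$ therefore has $B(\varphi)=B$. Theorem \ref{time} is proved.

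\medskip
\noindent\textbf{Remark 1} A real-valued function is obtained at the price of doubling the duration. Take $s$ outside the rational span of $X$. The function $f^*(t-s)\overline{f^*(-t-s)}$, $t\in\R$, is the transform of a real smooth function of duration at most $2T$. Its real zero set is $(X+s)\cup(-X-s)$, and a progression in this set lies in one of the two parts.

\section{Characterization Theorem}
We now return to the variable $\lambda$ and collect the results. By Proposition \ref{basic}(a), the standing assumption $\N\LL\subseteq\LL$ is necessary in every case.

\begin{theorem}[Characterization of Admissible Sets]\label{main}
Let $\LL\subseteq\R_+$ be non-empty with $\N\LL\subseteq\LL$.

(a) $\LL=\LL(\varphi)$ for some $\varphi\in L^2(\R)$ if and only if $\LL$ is an $F_\sigma$ set and
\[
 |\LL|=0\qquad\mbox{or}\qquad\Q_+\LL\cap[\lambda_0,\infty)\subseteq\LL\ \mbox{ for some }\lambda_0>0 .
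\]

(b) $\LL=\LL(\varphi)$ for some $\varphi$ with decaying spectrum if and only if $\LL$ is an $F_\sigma$ set that has measure zero or contains a half-line.

(c) $\LL=\LL(\varphi)$ for some $\varphi$ with continuous decaying spectrum if and only if $\LL$ is open. Then $\varphi$ can be taken in the Schwartz space.

(d) $\LL=\LL(\varphi)$ for some compactly supported $\varphi\in L^2(\R)$ if and only if the number $D(\R_+\setminus\LL)$ defined by (\ref{D}) is finite. This number is the infimum of the durations of all such complex-valued $\varphi$, and also of the smooth ones.

In (a)--(c), $\varphi$ can be taken real and even, with $M_w(\varphi)<\infty$ for any prescribed increasing weight $w$. In (b) and (c) it can in addition be taken bandlimited if and only if $\inf\LL>0$.
\end{theorem}
\textit{Proof.} Put $S=\{2\pi/\lambda;\,\lambda\in\LL\}$, which is a divisible set. Necessity in (a)--(c) follows from Proposition \ref{basic} and Theorem \ref{dich}. Sufficiency in (c) is Proposition \ref{smooth}. Sufficiency in (b), and in the null case of (a), follows from Propositions \ref{lower} and \ref{null}. Part (d) is Theorem \ref{time}.

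In the remaining case of (a), the $F_\sigma$ set $G=\Q_+S$ satisfies $G\cap(0,\delta]\subseteq S$ for some $\delta>0$. Take $F_1$ from Proposition \ref{lower} for the set $S\cup(0,\delta]$, and $F_2$ from Proposition \ref{upper} for $G$ and $\delta$, with the same $K$. Put $F=F_1+F_2$. Since $U(F_1)=\R_+$, we have $U(F)=G$. Also $S\subseteq L(F_1)\subseteq L(F)$. If $a\in G\setminus S$, then $a>\delta$. So (\ref{vanish}) holds for both $F_1$ and $F_2$ at a point $(\xi,a)\in K$, and $a\notin L(F)$. Hence $S(F)=S$, and we take $\hat\varphi=\sqrt F$.

Finally, if $F$ has compact support, then $L(F)$ is bounded. Conversely, let $\sigma=\sup S<\infty$ in (b) or (c). Multiply $\hat\varphi$ by an even smooth cutoff with values in $[0,1]$ that equals $1$ on $[-5\sigma,5\sigma]$. This cannot enlarge $L(F)$. Nor does it remove any $a\in S$, because the lower bounds need only five consecutive points in $[0,5a]$; see (\ref{low}) and Lemma \ref{five}(c). The proof of Theorem \ref{main} is complete.

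\subsection{Instances of the Characterization Theorem}
\noindent 1) The B-spline of order $m$ has duration $m$ and non-admissible set $B=\{\frac12,\frac13,\ldots\}$ \cite{Ham}. Here $D(B)=1-\prod_p(1-1/p)=1$, the product running over the primes. No non-zero prefilter function of duration less than $1$ fails at all these intervals. For every $T>1$ a smooth one of duration at most $T$ fails at exactly these intervals. For $B=\{1/n;\,n\mbox{ not squarefree}\}$ the critical duration is $1-\prod_p(1-p^{-2})=1-6/\pi^2$.

\medskip
\noindent 2) Let $b_j\to0$ be pairwise incommensurable positive numbers, and let $B=\{b_j/n;\,j,n\in\N\}$. This set is closed in $\R_+$, so it is the non-admissible set of a Schwartz function. Since $D(B)=\sum_jb_j$, it is the non-admissible set of a time-limited prefilter if and only if $\sum_jb_j<\infty$. In particular, the numbers $1/p$ that generate the B-spline set cannot be replaced, for any finite duration, by pairwise incommensurable numbers of the same order of magnitude.

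\medskip
\noindent 3) There is a bandlimited prefilter with bounded frequency response whose admissible intervals are exactly the positive integers. There is also one with decaying spectrum whose admissible intervals are exactly the positive rationals. The positive irrationals never occur, because they do not form an $F_\sigma$ set.

\medskip
\noindent 4) Let $\Delta$ be the set of positive Diophantine numbers, that is, of all $\lambda>0$ for which some $k\in\N$ satisfies $|\lambda-p/q|\ge1/(kq^k)$ for all $p,q\in\N$. It is an $F_\sigma$ set of full measure with $\Q_+\Delta=\Delta$, and it contains no rational number. By Theorem \ref{main}, $\Delta=\LL(\varphi)$ for some $\varphi$ satisfying (\ref{mom}), but for no $\varphi$ with decaying spectrum. The set $\Delta\cup\N$ obeys both evident restrictions. It has positive measure and omits all the numbers $n+\frac12$, so it is not the admissible set of any $\varphi\in L^2(\R)$.

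\begin{thebibliography}{99}
\bibitem{CCK} P. G. Casazza, O. Christensen and N. J. Kalton, Frames of translates, \textit{Collect. Math.} 52 (2001), 35--54; arXiv:math/9811144.
\bibitem{GR} B. Green and I. Z. Ruzsa, On the arithmetic Kakeya conjecture of Katz and Tao, \textit{Period. Math. Hungar.} 78 (2019), 135--151.
\bibitem{HR} H. Halberstam and K. F. Roth, \textit{Sequences}, Clarendon Press, Oxford, 1966.
\bibitem{Ham} E. Hammerich, A generalized sampling theorem for frequency localized signals, arXiv:0707.0285.
\bibitem{JM} R.-Q. Jia and C. A. Micchelli, Using the refinement equations for the construction of pre-wavelets II: Powers of two, in \textit{Curves and Surfaces}, Academic Press, 1991, 209--246.
\bibitem{KP} M. N. Kolountzakis and E. Papageorgiou, Functions tiling with several lattices, arXiv:2106.11701.
\bibitem{KW} M. N. Kolountzakis and T. Wolff, On the Steinhaus tiling problem, \textit{Mathematika} 46 (1999), 253--280.
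\bibitem{Koerner} T. W. K\"orner, Besicovitch via Baire, \textit{Studia Math.} 158 (2003), 65--78.
\bibitem{Londner} I. Londner, Optimal arithmetic structure in exponential Riesz sequences, arXiv:1903.05570.
\bibitem{LO} I. Londner and A. Olevskii, Riesz sequences and arithmetic progressions, arXiv:1404.1796.
\bibitem{Myc} J. Mycielski, Independent sets in topological algebras, \textit{Fund. Math.} 55 (1964), 139--147.
\bibitem{RS} J. Ramanathan and T. Steger, Incompleteness of sparse coherent states, \textit{Appl. Comput. Harmon. Anal.} 2 (1995), 148--153.
\bibitem{Unser} M. Unser, Sampling---50 years after Shannon, \textit{Proc. IEEE} 88 (2000), 569--587.
\end{thebibliography}

\end{document}
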